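# Offloading with client-specific costs: Tight thresholds for uniqueness and local stability of logit equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Xiao model decentralized task offloading as a game in which $N$ clients, each with its own congestion costs, choose fog nodes by a logit rule. They state that the fixed point of the score map is stable whenever $\varepsilon$, the logit weight times the largest cost increment, is below a constant. The contraction argument behind this statement needs $\varepsilon=O(1/N)$. We determine how far that condition can be relaxed, for fixed nondecreasing costs and continuous-time discounted score dynamics. If the learning rates agree within a factor $1+\rho\le2$, the largest $\varepsilon$ that guarantees local stability of every logit equilibrium has order $\min\{N^{-4/7},1/(N\rho^3)\}$. For affine costs it has order $\min\{N^{-1/4},1/(N\rho^3)\}$. The threshold for uniqueness has order $(N\log N)^{-1/2}$, and for affine costs it tends to exactly $1$. In particular, with equal rates and $\varepsilon=O(N^{-4/7})$, learning can fail to converge from almost every initial state although the logit equilibrium is unique.

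## I. Introduction

In vehicular fog computing, clients send tasks to nearby vehicular fog nodes (VFNs) and learn from the delays they observe. A VFN slows down as it attracts more clients, but it need not slow down equally for all of them. Cho and Xiao [1] therefore study a game with client-specific costs, different candidate sets and unequal learning rates. Such a game generally has no potential function.

In place of a potential, [1] uses a contraction property. Let $\theta$ bound the effect of one client on another's cost, and let $\zeta$ bound the weights in the logit selection rule. Lemma 3 of [1] states that the map from scores to expected costs is a contraction with a stable fixed point if $\zeta\theta<1/2$. Corollary 1 there states stability for affine costs if $\zeta\theta<2$. Neither condition involves the number of clients $N$, which is attractive because clients do not know $N$.

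The last step of each proof, however, drops a sum over the other clients. Restoring it gives a condition of order $1/N$, as in Cominetti, Melo and Sorin [2]. This does not decide whether the conclusions about the fixed point are true. Congestion is negative feedback, a fact that contraction ignores. With a continuum of clients and a common rate, logit dynamics on parallel resources are stable for every $\zeta\theta$ [3].

This work finds the actual thresholds for $\varepsilon=\zeta\theta$. The contributions are the following.

- **Stability.** For the discounted score dynamics with equal rates, the local stability threshold has order $N^{-4/7}$ for nondecreasing costs and $N^{-1/4}$ for affine costs. The contraction bound can thus be improved by a polynomial factor, but not to a constant.
- **Unequal rates.** A relative spread $\rho\le1$ in the learning rates adds exactly one constraint, $\varepsilon=O(1/(N\rho^3))$. Any fixed positive spread brings the threshold back to order $1/N$.
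- **Uniqueness.** The uniqueness threshold has order $(N\log N)^{-1/2}$. For affine costs a condition free of $N$ does hold, and its best constant is $1$.

Section II reviews earlier work and Section III defines the thresholds. Section IV writes the linearized dynamics as a flow between VFNs. Section V states the results, Section VI describes the extremal games, and Section VII concludes. Proofs are in the Appendix.

## II. Background and related work

### A. Background: games and dynamics

With fixed costs and candidate sets, the offloading game is a singleton congestion game with player-specific costs [4]. The fixed points of the score map are its logit equilibria [5]. The dynamics we study move each score toward the current expected cost. They are the mean dynamics of individual Q-learning [6], and equivalently a replicator equation with an entropy term [7].

### B. Related work

For general finite games, [2, Prop. 5] proves contraction when $2(N-1)\varepsilon<1$. Bravo [8, Prop. 5.7] uses Gershgorin discs to obtain uniqueness and local stability when $(N-1)\varepsilon<1$. To our knowledge, $1/N$ is the best order previously established for client-specific congestion costs. Table I compares it with our results.

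The sharper analyses of traffic games in [2], [8] assume that all players share the cost functions, and [9] treats two players on two routes. Spectral conditions for logit fixed points are studied in [10]. Ghosh [11] gives convergence conditions and counterexamples with user-specific delays and speeds, for best-response dynamics with splittable traffic. The cycles of multiplicative weights in [12] come from a large step size, whereas our examples are in continuous time.

The closest method is that of Cianfanelli and Como [3]. For nonatomic populations on parallel routes, they use the diagonal dominance of the equation for aggregate loads. That structure is the unperturbed case of our Lemma 1. Atomic clients and unequal rates perturb it, and our task is to find how much perturbation it tolerates. We also use two classical devices: averaging over half-planes [13, Lemma 6.3], and extracting fair coins from a sum of independent variables [14].

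**Table I. Conditions on $\varepsilon$**

| Property | Earlier guarantee [2], [8] | Threshold, affine costs | Threshold, nondecreasing costs |
|---|---|---|---|
| Uniqueness | order $1/N$ | $1+o(1)$ | $\Theta((N\log N)^{-1/2})$ |
| Local stability, equal rates | order $1/N$ | $\Theta(N^{-1/4})$ | $\Theta(N^{-4/7})$ |
| Local stability, spread $\rho\le 1$ | order $1/N$ | $\Theta(\min\{N^{-1/4},\frac1{N\rho^3}\})$ | $\Theta(\min\{N^{-4/7},\frac1{N\rho^3}\})$ |

## III. System model and problem formulation

### A. System model

There are $N\ge2$ clients and a finite set $\mathcal K$ of VFNs. Client $n$ has a nonempty candidate set $\mathcal K_n$. It pays $l_{nk}(j)$ at VFN $k$ when $j$ clients use that VFN.

We absorb each client's logit weight into its costs and scores. An **$\varepsilon$-game** is then a game with

$$0\le l_{nk}(j+1)-l_{nk}(j)\le\varepsilon\qquad\text{for all }n,k,j.$$

It is **affine** if every $l_{nk}$ is affine in $j$.

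Given scores $L=(L_{nk})$, the clients choose independently with probabilities

$$p_{nk}=\frac{e^{-L_{nk}}}{\sum_{m\in\mathcal K_n}e^{-L_{nm}}},\qquad k\in\mathcal K_n.$$

Let $G_{nk}(L)$ be the expected cost of client $n$ when it chooses $k$. The map $G$ is smooth and bounded, and it is the score map of [1, Lemma 3]. A **logit equilibrium** is a fixed point of $G$. The score dynamics are

$$\dot L_n=\eta_n\,(G_n(L)-L_n),\qquad \eta_n\in[1,1+\rho],\quad 0\le\rho\le1. \tag{1}$$

In terms of strategies, (1) reads

$$\dot p_{nk}=\eta_np_{nk}\Big[\sum_mp_{nm}(G_{nm}+\log p_{nm})-G_{nk}-\log p_{nk}\Big].$$

The replicator equation displayed in [1] has no logarithmic terms. A fixed point of $G$ is a rest point of that equation only if every client mixes uniformly. We therefore pose the stability question for (1), whose rest points are exactly the fixed points of $G$. We make no claim about the undiscounted stochastic algorithm of [1].

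### B. Problem formulation

**Definition 1.** The *stability threshold* $\varepsilon_{\rm st}(N,\rho)$ is the supremum of those $\varepsilon$ for which every logit equilibrium of every $N$-client $\varepsilon$-game is locally asymptotically stable under (1), for all admissible rates. The *uniqueness threshold* $\varepsilon_{\rm un}(N)$ is the supremum of those $\varepsilon$ for which every such game has exactly one logit equilibrium. The superscript "aff" restricts either definition to affine games.

Contraction cannot give more than order $1/N$. If all clients have two VFNs with cost $\varepsilon j$, then the Jacobian $DG$ has the eigenvalue $-(N-1)\varepsilon/2$ at the uniform equilibrium. So $G$ is not a contraction in any norm once $\varepsilon\ge2/(N-1)$. This negative eigenvalue does not harm stability, and a different argument is needed.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. The symbol $\asymp$ denotes equality up to such constants.

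## IV. Learning dynamics as a flow between VFNs

Fix any score vector $L$. For $u\ne n$ and $k\in\mathcal K_n$, put

$$a_{nuk}=\mathbb E\,[l_{nk}(J+2)-l_{nk}(J+1)]\in[0,\varepsilon],$$

where $J$ counts the clients other than $n,u$ at $k$. A score perturbation $v$ changes the probabilities, to first order, by

$$x_{nk}=-p_{nk}(v_{nk}-\bar v_n),\qquad \bar v_n=\sum_mp_{nm}v_{nm}.$$

We set $p_{nk}=x_{nk}=0$ for $k\notin\mathcal K_n$. A vector $v\neq0$ is an eigenvector of the Jacobian of (1), with eigenvalue $\lambda$, exactly when

$$(1+\lambda/\eta_n)\,v_{nk}=\sum_{u\ne n}a_{nuk}\,x_{uk}\qquad\text{for all }n\text{ and }k\in\mathcal K_n. \tag{2}$$

Write $\mu=1+\lambda$ and

$$a_{nk}=\max_{u\ne n}a_{nuk},\qquad b_{nk}=a_{nk}-\min_{u\ne n}a_{nuk},\qquad \sigma_k^2=\sum_np_{nk}(1-p_{nk}),$$

$$Y_k=\sum_nx_{nk},\qquad V_k=\sum_n|x_{nk}|,\qquad \|Y\|=\sum_k|Y_k|.$$

Note that $\sum_k\sigma_k^2\le N$, and that $b_{nk}=0$ in affine games. A VFN with $\sigma_k=0$ is used only by clients with no alternative. It has $Y_k=V_k=0$ and is omitted from all sums below.

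The first lemma says that excess load at a VFN drives a flow away from it, up to an error.

**Lemma 1 (Flow form).** Let $\varepsilon\le1/10$ and $\operatorname{Re}\lambda\ge0$, and let $v$ solve (2). There are numbers $f_{nkm}$, for distinct $k,m\in\mathcal K_n$, such that

$$\mu x_{nk}=\sum_{m\ne k}(f_{nmk}-f_{nkm}),\qquad f_{nkm}=\omega_{nkm}(a_{nk}Y_k+\xi_{nkm}), \tag{3}$$

$$0<\omega_{nkm}\le Cp_{nk}p_{nm},\qquad |\xi_{nkm}|\le C\Big(\frac{\delta}{|\mu|}a_{nk}|Y_k|+b_{nk}V_k\Big). \tag{4}$$

Here $\delta=\varepsilon+\rho$. If $\lambda=0$, one may take $\delta=0$.

*Proof.* See Appendix A.

The second lemma shows that randomness in the load makes a client almost equally sensitive to all its opponents.

**Lemma 2 (Smoothing).** For every $z\ge1$,

$$b_{nk}\le \frac{C}{\sigma_k}\big(z\,a_{nk}+\varepsilon e^{-z^2}\big).$$

*Proof.* See Appendix B.

Together they give a necessary condition for instability, from which the stability guarantees and the general uniqueness guarantee follow.

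**Lemma 3 (Half-plane inequality).** There is an absolute $c_0>0$ with the following property. Suppose that $\varepsilon\sqrt N\le c_0$, or that the game is affine and $\varepsilon\le c_0$. Let $v\ne0$ solve (2) with $\operatorname{Re}\lambda\ge0$. Then $Y\ne0$, and after scaling to $\|Y\|=1$,

$$\int_0^{2\pi}\min\{|\mu|,\Phi(\alpha)\}\,d\alpha\ \ge\ 1, \tag{5}$$

where

$$\Phi(\alpha)=C\sum_k\varepsilon\sigma_k^2|Y_k|\Big[d\,\mathbf 1\{t_k\le Cd\}+d_k\,e^{-ct_k^2/d_k^2}\Big],$$

$$t_k=|\cos(\alpha-\arg Y_k)|,\qquad d=\delta/|\mu|,\qquad d_k=\varepsilon\sigma_k/|\mu|.$$

For affine games the second term in the bracket is omitted.

*Proof.* See Appendix C.

## V. Convergence analysis

### A. Stability

**Proposition 1 (Stability threshold).** For all sufficiently large $N$, uniformly in $\rho\in[0,1]$,

$$\varepsilon_{\rm st}(N,\rho)\asymp\min\Big\{N^{-4/7},\frac1{N\rho^3}\Big\},\qquad \varepsilon_{\rm st}^{\rm aff}(N,\rho)\asymp\min\Big\{N^{-1/4},\frac1{N\rho^3}\Big\},$$

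with $1/0=\infty$. The upper bounds are attained by games with convex costs and an equilibrium that has an eigenvalue of real part at least $1/2$.

*Proof.* See Appendix E.

**Remark 1 (Few VFNs).** The proof also shows that all equilibria of an affine game are stable if $|\mathcal K|(\varepsilon+\rho)\le c$, for any number of clients. This is tight up to a constant: game R1 below is unstable with equal rates and $\varepsilon=64\pi/|\mathcal K|$.

### B. Uniqueness

**Proposition 2 (Uniqueness threshold).** For all sufficiently large $N$,

$$\varepsilon_{\rm un}(N)\asymp(N\log N)^{-1/2}.$$

Every affine $\varepsilon$-game with $\varepsilon<1$ has a unique logit equilibrium. For every $\varepsilon>1$, some affine $\varepsilon$-game on three VFNs has more than one. Hence $\varepsilon^{\rm aff}_{\rm un}(N)\to1$.

*Proof.* See Appendix F.

In both classes of costs, stability is lost before uniqueness. The unstable examples therefore have no other equilibrium to approach.

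**Corollary 1 (Nonconvergence).** For all sufficiently large $N$, there is an $N$-client game with $\varepsilon=O(N^{-4/7})$, and an affine one with $\varepsilon=O(N^{-1/4})$, with the following property. The logit equilibrium is unique, but under (1) with equal rates the strategies fail to converge from Lebesgue-almost every initial score vector.

*Proof.* See Appendix G.

## VI. Illustration by extremal games

Any profile $p$ with full support on the candidate sets can be made a logit equilibrium. Set $L=-\log p$ and add the constant $L_{nk}-G_{nk}(L)$ to $l_{nk}$. This does not change (2), so we specify only the probabilities and the cost increments. A further constant for each client makes all costs positive. Clients with a private VFN can be added to reach any larger $N$.

### A. Groups of clients

A client of type $k\to m$ has candidates $\{k,m\}$ and a constant cost at $m$, as it would with reserved capacity there. We call $k$ its *home* and call the client a *guest* at $m$. Up to a constant, its home cost is one of the following:

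- *affine with slope $a$*, namely $aj$;
- a *hinge with slope $a$*, namely $a(j-j_*-2)_+$.

A *group* consists of $M$ identical clients. All clients stay at home with the same probability $p$, and we write $s=p(1-p)$.

Consider perturbations $v$ that vanish at guest coordinates and are constant on each group. For a group with home $k$, let $X$ be the sum of $x_{nk}$ over the group. Let $H$ be the sum of $x_{nk}$ over all clients with home $k$.

**Lemma 4 (Group response).** Provided the denominators are nonzero, equation (2) for an affine group with rate $\eta$ is equivalent to

$$X=-\frac{Ms\eta a}{\lambda+\eta-s\eta a}\,Y_k. \tag{6}$$

For a hinge group with rate $1$, it is equivalent to

$$X=-\nu\,(AY_k-\beta H),\qquad \nu=\frac{Ms}{\mu-s(A-\beta)}. \tag{7}$$

Here $Z$ is the load at $k$ after removing two home clients and one guest, and

$$A=a\big(\Pr[Z>j_*]+p\Pr[Z=j_*]\big),\qquad \beta=(2p-1)\,a\Pr[Z=j_*].$$

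*Proof.* See Appendix D.

### B. Unstable rings

Arrange $K$ VFNs in a ring and put $\varphi=2\pi/K$. Each VFN $k$ is home to a forward group of type $k\to k+1$ and a backward group of type $k\to k-1$. Table II lists three such games. All rates are $1$ except where shown.

**Table II. The ring games**

| Game | $p$ | Forward group | Backward group |
|---|---|---|---|
| R1 | $1/2$ | $M$ clients, affine, slope $32\varphi$ | $2M$ clients, affine, slope $16\varphi(1+\varphi)$ |
| R2 | $1/2$ | $M$ clients, affine, slope $a(1-\varphi)$ | $M$ clients, affine, slope $a/(1+4\varphi)$, rate $1+4\varphi$ |
| R3 | $2/3$ | $M$ clients, hinge, slope $a$ | $M$ clients, affine, slope $A(1+\varphi)$ |

**Remark 2 (Origin of the exponents).** Informally, the two groups respond almost equally strongly, but with a small phase difference $\Delta$. A wave of load can grow if the ring is long enough, $K\Delta\gtrsim1$, and the response is strong enough, $M\varepsilon\Delta^2\gtrsim1$. The phase difference has a different source in each game:

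- In R1, a client does not react to its own contribution to the load, and $\Delta\asymp\varepsilon$.
- In R2, the rates differ, and $\Delta\asymp\rho$.
- In R3, a hinge client reacts differently to home clients and guests, and $\Delta\asymp\varepsilon\sqrt M$.

With $N\asymp KM$, these give $N^{-1/4}$, $1/(N\rho^3)$ and $N^{-4/7}$.

## VII. Conclusion

For logit offloading with client-specific costs, we have determined the order of the uniqueness and local stability thresholds, and the sharp constant for affine uniqueness. No condition on $\zeta\theta$ alone ensures stability, although clients with nearly equal rates tolerate much larger values than contraction allows. The stability guarantees are local and concern the mean dynamics. Whether global convergence holds up to the same thresholds remains open.

## Appendix

### A. Proof of Lemma 1

Put $\mu_n=1+\lambda/\eta_n$. Equation (2) can be written as

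$$\mu_nv_{nk}=y_{nk}-a_{nk}x_{nk},\qquad\text{where}\quad |y_{nk}-a_{nk}Y_k|\le b_{nk}V_k.$$

Substituting the definition of $x_{nk}$ gives

$$x_{nk}=-q_{nk}(y_{nk}-\mu_n\bar v_n),\qquad q_{nk}=\frac{p_{nk}}{\mu_n-a_{nk}p_{nk}}.$$

Let $Q_n=\sum_kq_{nk}$. Since $\sum_kx_{nk}=0$, we have $\mu_n\bar v_n=\sum_kq_{nk}y_{nk}/Q_n$. Thus the first identity in (3) holds with

$$f_{nkm}=w_{nkm}\,y_{nk},\qquad w_{nkm}=\mu\,q_{nk}q_{nm}/Q_n. \tag{8}$$

This algebra is valid for any $\varepsilon$, provided the denominators are nonzero.

Now $|\mu_n|\ge\max\{1,|\mu|/2\}$ and $\varepsilon\le1/10$. Hence $\mu_nq_{nk}/p_{nk}$ differs from $1$ by at most $\min\{1/9,\,C\varepsilon/|\mu|\}$. The same holds for its average $\mu_nQ_n$. Also

$$\frac{\mu}{\mu_n}=\eta_n\Big(1-\frac{\eta_n-1}{\eta_n+\lambda}\Big),\qquad |\eta_n+\lambda|\ge|\mu|.$$

It follows that

$$w_{nkm}=\eta_np_{nk}p_{nm}\big(1+O((\varepsilon+\rho)/|\mu|)\big),$$

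and we take $\omega_{nkm}=\eta_np_{nk}p_{nm}$. If $\lambda=0$, then $w_{nkm}$ is positive, and taking $\omega_{nkm}=w_{nkm}$ gives (4) with $\delta=0$. ∎

### B. Proof of Lemma 2

Write $\sigma=\sigma_k$. If $\sigma\le4z$, then $b_{nk}\le a_{nk}\le4za_{nk}/\sigma$. So assume $\sigma>4z$.

Fix distinct $u,u'\ne n$. Let $Z$ count the clients other than $n,u,u'$ at $k$, and put

$$h(j)=l_{nk}(j+2)-l_{nk}(j+1),\qquad D=\mathbb E[h(Z+1)-h(Z)].$$

Then $a_{nuk}=\mathbb Eh(Z)+p_{u'k}D$. Hence $|a_{nuk}-a_{nu'k}|\le|D|$, and it suffices to bound $D$.

A Bernoulli($p$) variable can be generated as a fair coin with probability $2\min\{p,1-p\}$, and as a constant otherwise. Generate each summand of $Z$ in this way. The expected number of fair coins is at least

$$2\operatorname{Var}Z\ge2(\sigma^2-3/4)\ge\sigma^2.$$

Add one more fair coin to obtain $Z^+$. Let $M$ be the total number of fair coins, and let $T$ be their average when they are coded as $\pm1$. Given which summands are coins, the coins are exchangeable. Therefore

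$$D=2\,\mathbb E[h(Z^+)\,T].$$

For $0\le t\le1$, Hoeffding's inequality gives

$$\Pr[|T|>t]\le2\,\mathbb Ee^{-Mt^2/2}\le2\exp\big(-\sigma^2(1-e^{-t^2/2})\big)\le2e^{-\sigma^2t^2/4}.$$

Put $t_0=2z/\sigma<1/2$. Since $0\le h\le\varepsilon$ and $\mathbb Eh(Z^+)\le a_{nk}+|D|/2$,

$$|D|\le2t_0\,\mathbb Eh(Z^+)+2\varepsilon\,\mathbb E(|T|-t_0)_+\le2t_0a_{nk}+\tfrac12|D|+C\varepsilon e^{-z^2}/\sigma.$$

Rearranging proves the lemma. ∎

### C. Proof of Lemma 3

Regard each triple $(n,k,m)$ as an edge from $k$ to $m$ that carries the complex flow $f_{nkm}$. By (3), $\mu Y_k$ equals the inflow at $k$ minus the outflow.

For an angle $\alpha$, let $S_\alpha=\{k:\operatorname{Re}(e^{-i\alpha}Y_k)>0\}$, and give each edge the real flow $g=\operatorname{Re}(e^{-i\alpha}f)$. Call an edge *reversed* if its tail is in $S_\alpha$ and $g<0$, or if its tail is outside $S_\alpha$ and $g>0$. Let $R_k(\alpha)$ be the sum of $|g|$ over reversed edges with tail $k$, and let $R=\sum_kR_k$.

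**i) An unstable mode needs reversed flow.** Sum the balance equations over $S_\alpha$. Internal edges cancel, and a crossing edge contributes positively only if it is reversed. Thus

$$\operatorname{Re}\Big(\mu e^{-i\alpha}\sum_{k\in S_\alpha}Y_k\Big)\le\min\{|\mu|\|Y\|,R(\alpha)\}.$$

For each $k$, the integral of $e^{-i\alpha}Y_k$ over $\{\alpha:k\in S_\alpha\}$ is $2|Y_k|$. Since $\operatorname{Re}\mu\ge1$, integration gives

$$2\|Y\|\le\int_0^{2\pi}\min\{|\mu|\|Y\|,R(\alpha)\}\,d\alpha. \tag{9}$$

**ii) Cancellation among inflows.** Let $\mathrm{In}_k$ and $\mathrm{Out}_k$ be the sums of $|f|$ over the edges entering and leaving $k$. Define $\mathrm{In}^\alpha_k$ and $\mathrm{Out}^\alpha_k$ in the same way with $|g|$. Put

$$W_k=(\mathrm{In}_k-2\,\mathrm{Out}_k)_+,\qquad W=\sum_kW_k.$$

The edges leaving $k$ that are not reversed have a common sign. Hence

$$\mathrm{Out}_k^\alpha\le\Big|\sum_{\text{leaving }k}g\Big|+2R_k(\alpha)\le \mathrm{In}^\alpha_k+|\mu||Y_k|+2R_k(\alpha).$$

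Because $\sum_k\mathrm{In}^\alpha_k=\sum_k\mathrm{Out}^\alpha_k$, we obtain

$$\sum_k(\mathrm{In}^\alpha_k-\mathrm{Out}^\alpha_k)_+=\sum_k(\mathrm{Out}^\alpha_k-\mathrm{In}^\alpha_k)_+\le|\mu|\|Y\|+2R(\alpha).$$

Moreover $\mathrm{In}_k\le \mathrm{In}_k^\alpha+\mathrm{In}_k^{\alpha+\pi/2}$, and $\mathrm{Out}^\alpha_k\le \mathrm{Out}_k$ at every angle. So for every $\alpha$,

$$W\le2|\mu|\|Y\|+2R(\alpha)+2R(\alpha+\pi/2). \tag{10}$$

**iii) Total variation at a VFN.** This step is needed only for games that are not affine. The weights $\omega$ of the edges leaving $k$ sum to at most $C\sigma_k^2$. Lemma 2 with $z=1$ gives $b_{nk}\le C\varepsilon/\sigma_k$. Thus (3) and (4) imply

$$|\mu|V_k\le \mathrm{In}_k+\mathrm{Out}_k\le3\,\mathrm{Out}_k+W_k\le C\varepsilon\sigma_k^2|Y_k|+C\varepsilon\sigma_kV_k+W_k.$$

Since $\varepsilon\sigma_k\le c_0$, for small $c_0$ this yields

$$|\mu|V_k\le C\varepsilon\sigma_k^2|Y_k|+2W_k. \tag{11}$$

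**iv) The size of the reversed flow.** A reversed edge $(n,k,m)$ satisfies

$$|g|\le\omega_{nkm}\big(|\xi_{nkm}|-a_{nk}|Y_k|t_k\big)_+.$$

By (4), (11) and Lemma 2, there is an absolute $C_1$ such that, for every $z\ge1$, the last factor is at most

$$|Y_k|\,a_{nk}\Big(C_1d-\frac{t_k}2\Big)_+ +|Y_k|\Big(C_1d_k\big(za_{nk}+\varepsilon e^{-z^2}\big)-\frac{a_{nk}t_k}2\Big)_+ +\frac{C\varepsilon W_k}{\sigma_k|\mu|}.$$

In an affine game only the first term is present.

The first term is at most $C\varepsilon|Y_k|\,d\,\mathbf 1\{t_k\le Cd\}$. With $z=\max\{1,t_k/(2C_1d_k)\}$, the second is at most $C\varepsilon|Y_k|\,d_ke^{-ct_k^2/d_k^2}$. Summing over the edges gives

$$R(\alpha)\le\Phi(\alpha)+\kappa W/|\mu|, \tag{12}$$

where $\kappa=C\varepsilon\sqrt N$ in general and $\kappa=0$ for affine games. Choose $c_0\le 1/10$ so small that $\kappa\le1/100$.

**v) Conclusion.** Suppose $Y=0$. In an affine game, (3) and (4) give $x=0$. In general, (10) and (12) give $W\le4\kappa W$, so $W=0$, and (11) again gives $x=0$. Then (2) forces $v=0$, a contradiction.

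Scale to $\|Y\|=1$ and suppose that (5) fails. The set $\{\Phi\ge|\mu|\}$ then has measure less than $1$. So for some $\alpha$, both $\Phi(\alpha)$ and $\Phi(\alpha+\pi/2)$ are below $|\mu|$. At this angle, (10) and (12) give $W\le6|\mu|+4\kappa W$, and hence $W\le7|\mu|$.

By (12), $R\le\Phi+7\kappa$ at every angle. Then (9) gives $2<1+14\pi\kappa<2$, a contradiction. ∎

### D. Proof of Lemma 4

At guest coordinates both sides of (2) vanish. At home, $x_{nk}=-sv_{nk}$ and $X=Mx_{nk}$.

For an affine client, the right side of (2) is $a(Y_k-x_{nk})$. Solving for $X$ gives (6).

For a hinge client, $a_{nuk}=a\Pr[J>j_*]$. If $u$ is a guest at $k$, then $J$ is distributed as $Z$ plus an independent Bernoulli($p$) variable, so $a_{nuk}=A$. If $u$ is a home client, the added variable is Bernoulli($1-p$), so $a_{nuk}=A-\beta$. The right side of (2) is therefore

$$A(Y_k-H)+(A-\beta)(H-x_{nk}).$$

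Solving for $X$ gives (7). ∎

### E. Proof of Proposition 1

**i) Stability.** Let $\varepsilon$ be at most a small constant times the claimed threshold, so that Lemma 3 applies. Suppose there is an eigenvalue with $\operatorname{Re}\lambda\ge0$. Put $P_k=\varepsilon\sigma_k^2|Y_k|$. The function $\min\{|\mu|,\cdot\}$ is subadditive, so we may bound the contribution of each term of $\Phi$ to (5) separately.

The set $\{t_k\le Cd\}$ has measure $O(d)$. The first term for VFN $k$ therefore contributes at most

$$Cd\min\{|\mu|,P_kd\}\le C\min\{\delta,P_k\delta^2\}\le CP_k^{1/2}\delta^{3/2}. \tag{13}$$

For the second term, use $\min\{|\mu|,y\}\le|\mu|^{4/5}y^{1/5}$ and $\int_0^{2\pi} e^{-ct_k^2/d_k^2}d\alpha\le Cd_k$. Its contribution is at most

$$C|\mu|^{4/5}P_k^{1/5}d_k^{6/5}\le C\varepsilon^{7/5}(\sigma_k^2)^{4/5}|Y_k|^{1/5}.$$

Sum over $k$ and apply Hölder's inequality, with $\sum_k\sigma_k^2\le N$ and $\sum_k|Y_k|=1$. Then (5) gives

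$$1\le C\big(N\varepsilon(\varepsilon+\rho)^3\big)^{1/2}+C\big(N^4\varepsilon^7\big)^{1/5},$$

where the last term is absent for affine games. For a small enough constant, this is false. So all eigenvalues have negative real part, which proves both lower bounds.

Summing the bound $C\delta$ in (13) instead proves the guarantee in Remark 1.

**ii) A criterion for the rings.** We look for an eigenvector with $Y_k=e^{ik\varphi}$. Lemma 4 expresses the forward and backward totals at $k$ as $-FY_k$ and $-BY_k$, with functions $F(\lambda)$ and $B(\lambda)$ computed below. Each group contributes the opposite amount at its guest VFN. The resulting vector is nonzero and solves (2) provided

$$Y_k=-(F+B)Y_k+FY_{k-1}+BY_{k+1},$$

that is,

$$1+F(1-e^{-i\varphi})+B(1-e^{i\varphi})=0. \tag{14}$$

Let $\mathbb D=\{\lambda:|\lambda-(1-2i)|\le1/2\}$. We claim that there is an absolute $c_1>0$ such that (14) has a root in $\mathbb D$ whenever $F$ and $B$ are holomorphic near $\mathbb D$ and satisfy, on $\mathbb D$,

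$$\varphi\le c_1,\qquad\varphi^2|B|\ge1/c_1,\qquad\Big|\frac FB-1-\varphi\Big(\frac4\mu-1\Big)\Big|\le c_1\varphi. \tag{15}$$

Indeed, dividing the left side of (14) by $\varphi B(1-e^{-i\varphi})$ turns it into

$$\frac{F/B-e^{i\varphi}}{\varphi}+\frac1{\varphi B(1-e^{-i\varphi})}=\frac4{1+\lambda}-1-i+O(c_1).$$

The function $4/(1+\lambda)-1-i$ vanishes at the center of $\mathbb D$ and nowhere on its boundary. Rouché's theorem proves the claim. Every point of $\mathbb D$ has real part at least $1/2$.

It remains to check (15) for each ring. Below, $\Gamma$ is a sufficiently large absolute integer, and all estimates are uniform on $\mathbb D$.

**iii) Game R1.** By (6),

$$F=\frac{8M\varphi}{\mu-8\varphi},\qquad B=\frac{8M\varphi(1+\varphi)}{\mu-4\varphi(1+\varphi)}.$$

Hence $F/B=1+\varphi(4/\mu-1)+O(\varphi^2)$ and $\varphi^2|B|\asymp M\varphi^3$.

Take $K=\lfloor(N/3\Gamma)^{1/4}\rfloor$ and $M=\Gamma K^3$. There are $3MK\le N$ clients, and (15) holds for large $N$. The largest slope is $32\varphi=O(N^{-1/4})$.

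**iv) Game R2.** We may assume $\rho\ge N^{-1/4}$, since otherwise R1 already has $\varepsilon=O(1/(N\rho^3))$. By (6),

$$F=\frac{Ma(1-\varphi)/4}{\mu-a(1-\varphi)/4},\qquad B=\frac{Ma/4}{\mu+4\varphi-a/4}.$$

For small $a$ and $\varphi$, this gives $F/B=1+\varphi(4/\mu-1+O(a+\varphi))$ and $|B|\asymp Ma$.

Take $K=\lceil\Gamma/\rho\rceil$, $M=\lfloor N/2K\rfloor$ and $a=\Gamma/(M\varphi^2)$. Then $4\varphi\le\rho$, so the rates are admissible. Also $a=O(1/(N\rho^3))$, which tends to $0$ uniformly for $\rho\ge N^{-1/4}$. Thus (15) holds for large $N$.

**v) Game R3.** Here $Z$ is the sum of independent $\mathrm{Bin}(2M-2,\frac23)$ and $\mathrm{Bin}(2M-1,\frac13)$ variables. Let $j_*$ be a most likely value of $Z$ in $[\mathbb EZ-\sqrt M,\mathbb EZ]$. By the central limit theorem and the $O(M^{-1/2})$ bound on binomial point probabilities, for large $M$,

$$\Pr[Z=j_*]\asymp M^{-1/2},\qquad \Pr[Z>j_*]\ge1/3.$$

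Choose the hinge slope $a$ so that $Ms\beta=2\varphi$. Then $A\asymp a\asymp\varphi/\sqrt M$ and $\beta=O(\varphi/M)$.

We have $H=-(F+B)Y_k$, so (6) and (7) give

$$B=\frac{MsA(1+\varphi)}{\mu-sA(1+\varphi)},\qquad \frac FB=\frac{\nu A/B+\nu\beta}{1-\nu\beta}.$$

The two terms in the numerator satisfy

$$\frac{\nu A}B=\frac1{1+\varphi}\cdot\frac{\mu-sA-sA\varphi}{\mu-sA+s\beta}=\frac{1+O(a\varphi+\varphi/M)}{1+\varphi},\qquad \nu\beta=\frac{2\varphi}{\mu}\,(1+O(a)).$$

Therefore

$$\frac FB=1+\varphi\Big(\frac4\mu-1+O(\varphi+a+1/M)\Big),\qquad \varphi^2|B|\asymp\sqrt M\,\varphi^3.$$

Take $K=\lfloor(N/2\Gamma)^{1/7}\rfloor$ and $M=\Gamma K^6$. There are $2MK\le N$ clients, and (15) holds for large $N$. All increments are at most $2a=O(K^{-4})=O(N^{-4/7})$.

Games R1 and R2 give the affine upper bound. Together with R3 they give the general one. ∎

### F. Proof of Proposition 2

We use the following consequence of Brouwer degree theory. If $G$ is a bounded smooth self-map of a Euclidean space, then $L\mapsto L-G(L)$ has degree $1$ on a large ball. Hence the fixed point is unique if $\det(I-DG)>0$ everywhere. Conversely, a fixed point with $\det(I-DG)<0$ cannot be the only one.

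For uniqueness in either class of games, it suffices to exclude $\lambda=0$ in (2) at every $L$ and for every game of the class. Indeed, scaling all costs by $t\in[0,1]$ stays in the class and replaces $DG(L)$ by $t\,DG(L)$. So $\det(I-t\,DG)$ never vanishes, and it is positive at $t=1$.

**i) Uniqueness for affine costs.** If $\varepsilon<1$ and $\lambda=0$, the numbers $w_{nkm}$ in (8) are positive and $y_{nk}=a_{nk}Y_k$. No edge is reversed. Inequality (9), which uses only the balance equations, gives $Y=0$. Then $f=0$, $x=0$ and $v=0$.

**ii) Uniqueness for nondecreasing costs.** Let $\varepsilon^2N\le\gamma/\log N$ for a small constant $\gamma$, and suppose that $\lambda=0$ is an eigenvalue. Choose a real eigenvector. In Lemma 3 we then have $\delta=0$, and $t_k=|\cos\alpha|$ whenever $Y_k\neq0$. Since $\sigma_k^2\le N$,

$$\Phi(\alpha)\le C\varepsilon^2N^{3/2}\exp\Big(-\frac{c\cos^2\alpha}{\varepsilon^2N}\Big)\le C\gamma\,N^{1/2-c\cos^2\alpha/\gamma}.$$

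The set $\{|\cos\alpha|<1/10\}$ has measure less than $1/2$. Outside it, $\Phi\le C\gamma$ when $\gamma$ is small. This contradicts (5).

**iii) Multiplicity for nondecreasing costs.** Use three VFNs and three groups of $M=\lfloor N/3\rfloor$ clients, with $p=1/3$. The first two groups have types $1\to2$ and $2\to1$ and are affine with slope $\varepsilon$. The third has type $1\to3$ and a hinge with slope $\varepsilon$. In Lemma 4, $Z$ is then the sum of independent $\mathrm{Bin}(2M-2,\frac13)$ and $\mathrm{Bin}(M-1,\frac23)$ variables.

We place the hinge in the tail of $Z$. Let $T(j)=\Pr[Z\ge j]$ and $j_0=\lfloor\mathbb EZ\rfloor$, and let $j_1$ be the least integer with $T(j_1)<M^{-1/4}$. For large $M$ we have $T(j_0)\ge1/3$, and Hoeffding's inequality gives $j_1-j_0\le C\sqrt{M\log M}$. Moreover

$$\prod_{j_0\le j<j_1}\frac{T(j+1)}{T(j)}\le3M^{-1/4}.$$

Some factor is therefore at most $\exp(-c\sqrt{\log M/M})$. Let $j_*$ be its index. Then

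$$\Pr[Z=j_*]\ge c\sqrt{\log M/M}\;T(j_*),\qquad T(j_*)\ge M^{-1/4}.$$

Since $\beta=-\varepsilon\Pr[Z=j_*]/3$ and $A\le\varepsilon T(j_*)$,

$$|\beta|\ge cA\sqrt{\log M/M},\qquad|\beta|\ge c\,\varepsilon M^{-3/4}. \tag{16}$$

Consider the three-dimensional affine space in which home scores agree within each group and guest scores equal the constant guest costs. It contains the prescribed equilibrium, and $G$ maps it into itself. Use the group totals $X_1,X_2,X_3$ as tangent coordinates. Then $Y_1=X_1-X_2+X_3$ and $Y_2=X_2-X_1$, and at VFN 1 we have $H=X_1+X_3$.

Put $B=Ms\varepsilon/(1-s\varepsilon)$ and take $\nu$ at $\mu=1$. By the computation in Appendix D, the restriction of $I-DG$ is, up to positive row factors,

$$\begin{pmatrix}1+B&-B&B\\-B&1+B&0\\ \nu(A-\beta)&-\nu A&1+\nu(A-\beta)\end{pmatrix}.$$

Its determinant is

$$1+2B+\nu\big[(1+B)A-(B^2-B-1)|\beta|\big].$$

Take $\varepsilon=\Gamma/\sqrt{M\log M}$. Then $\nu\asymp M$ and $B\asymp\Gamma\sqrt{M/\log M}$. The first bound in (16) gives $B|\beta|\ge c\Gamma A$. So for a large constant $\Gamma$ and all large $M$, the bracket is at most $-B^2|\beta|/2$. The second bound gives

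$$\nu B|\beta|\ge cM^{1/4}/\log M\to\infty.$$

The determinant is therefore negative for large $M$, and a second equilibrium exists.

**iv) Multiplicity for affine costs.** It suffices to treat $1<\varepsilon<2$. Use three VFNs and two kinds of clients:

- $M$ clients have all three candidates, probabilities $(1-2t,t,t)$ and slopes $(\varepsilon,\varepsilon,0)$.
- $M'$ clients have candidates $\{1,2\}$, probabilities $(\frac12,\frac12)$ and slopes $(\varepsilon,0)$.

Let $D_n$ be the diagonal matrix of slopes of client $n$, and let $\Sigma_n=\operatorname{diag}(p_n)-p_np_n^{\mathsf T}$, both extended by zeros outside $\mathcal K_n$. Then

$$((I-DG)v)_n=(I-D_n\Sigma_n)v_n+D_n\sum_u\Sigma_uv_u.$$

Since $\|\Sigma_n\|_2\le1/2$ and $\varepsilon<2$, each $I-D_n\Sigma_n$ has positive determinant. By the matrix determinant lemma, $\det(I-DG)$ has the sign of $\det(I+\Omega)$, where

$$\Omega=\sum_n\Sigma_n(I-D_n\Sigma_n)^{-1}D_n.$$

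For small $t>0$ and $\lambda=0$, a client of the first kind has $q_{n1}<0$, $q_{n2},q_{n3}>0$ and $Q_n<0$. This is because $q_{n1}\to1/(1-\varepsilon)$ and $q_{n2},q_{n3}\to0$ as $t\to0$. A client of the second kind has $q_{n1},q_{n2}>0$. The algebra leading to (8) therefore applies, and gives

$$(\Omega Y)_k=\sum_{m\ne k}(\gamma_{km}Y_k-\gamma_{mk}Y_m),\qquad \gamma_{km}=\sum_na_{nk}w_{nkm}.$$

Since $\gamma_{31}=\gamma_{32}=0$,

$$\det(I+\Omega)=\gamma_{12}(1+\gamma_{23})+(1+\gamma_{13})(1+\gamma_{21}+\gamma_{23}).$$

Each client of the first kind has $w_{n23}<0$, so we can fix $M$ with $\gamma_{23}<-1$. Letting $M'\to\infty$ sends $\gamma_{12}$ to $+\infty$ and leaves the other coefficients unchanged. The determinant becomes negative, so the equilibrium is not unique. ∎

### G. Proof of Corollary 1

Take the games R3 and R1. By Proposition 2, for large $N$ each has a unique logit equilibrium $L^*$. If the strategies converge along a solution of (1), then $G(L(t))$ converges. Hence $L(t)$ converges to a fixed point, which must be $L^*$.

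The Jacobian at $L^*$ has an eigenvalue with positive real part. By the center-stable manifold theorem [15, Thm. III.7], all orbits that remain sufficiently near $L^*$ lie in a $C^1$ submanifold of positive codimension. The initial states that converge to $L^*$ lie in the preimages of this submanifold under the flow at integer times. These form a countable union of null sets. ∎
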